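# Robust estimation via noisy quasi-gradients: an optimal approximation scheme at every corruption level

Claude

*Autonomous unpublished manuscript*

## Abstract

Many robust mean estimators delete an $\epsilon$ fraction of the data so as to make the operator norm of the covariance small. Zhu, Jiao and Steinhardt proved that stationary points of this non-convex problem have approximation ratio $(1-\epsilon)^2/(1-3\epsilon)^2$ when $\epsilon<1/3$, and can be arbitrarily bad otherwise.

We show that adding one random sign to each gradient step removes both limitations. For every $\epsilon\in(0,1)$ and $\delta\in(0,1]$, noisy gradient descent finds a $(1+\delta)$-approximate global minimum with probability at least $\frac12(1-\epsilon)^{2+2/\delta}$. Restarting it gives an approximation scheme whose running time is $(1-\epsilon)^{-O(1/\delta)}$ times a polynomial.

For every fixed rational $\epsilon$, we also prove that the problem is strongly NP-hard, and that our exponent is optimal up to a universal constant under the randomized exponential time hypothesis. The algorithm extends to certifiable hypercontractivity, for which stationary points give no guarantee even when $\epsilon$ is small.

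## 1 Introduction and main results

We observe $X_1,\dots,X_n\in\mathbb R^d$. An unknown set $S$ of $(1-\epsilon)n$ observations is good, and an adversary chooses the rest. Suppose that the uniform distribution $p_S$ on the good points has covariance at most $\sigma^2I$. For $\epsilon<1/2$, any reweighting of the data that deletes little mass and has small covariance then has mean close to that of $p_S$ (Diakonikolas et al., 2016; Steinhardt et al., 2018). This reduces estimation to the following problem.

**Example 1.1 (Minimizing the covariance over deletions).** Let $\mu_q$ and $\Sigma_q$ be the mean and covariance of the data under weights $q$. Solve

$$
\mathrm{OPT}=\min_{q\in\Delta_{n,\epsilon}}\|\Sigma_q\|,\qquad 
\Delta_{n,\epsilon}=\Big\{q:\ \sum_{i=1}^n q_i=1,\ 0\le q_i\le \frac1{(1-\epsilon)n}\Big\}.\tag{1}
$$

The objective is non-convex because the center $\mu_q$ moves with $q$. The main theorem of Zhu, Jiao and Steinhardt (2020, Theorems 1.1 and 2.1) states that, for $\epsilon<1/3$, every first-order stationary point satisfies

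$$
\|\Sigma_q\|\le\Big(\frac{1-\epsilon}{1-3\epsilon}\Big)^2\,\mathrm{OPT},\tag{2}
$$

and that gradient methods approach this guarantee efficiently. Cheng et al. (2020) and Hopkins et al. (2020) obtained related results independently. The threshold $1/3$ persists in the recent analyses of mirror descent by Oliveira et al. (2026) and of alternating center updates by Zhang and Singer (2026).

Two other approaches reach every $\epsilon<1/2$, with guarantees relative to $\sigma^2$. The filter has ratio $2(1-\epsilon)/(1-2\epsilon)^2$, though its output may leave $\Delta_{n,\epsilon}$ (Zhu et al., 2020, Theorem 4.2). Alternatively, one can fix the center at a robust estimate of the mean and solve a convex program, as in Cheng et al. (2019). The loss is at most the squared error of the center. With the rate-optimal estimator of Chen et al. (2024), the ratio is $1+O(\epsilon/(1-2\epsilon))$.

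For fixed $\epsilon$, all these ratios are bounded away from one, and all diverge by the time $\epsilon$ reaches $1/2$. Our main result has neither limitation (formal versions: Theorem 3.1 and Corollary 3.1).

**Theorem 1.1 (Informal).** *Let $\epsilon\in(0,1)$ and $\delta\in(0,1]$, and let the data be arbitrary. With probability at least $\frac12(1-\epsilon)^{2+2/\delta}$, noisy gradient descent finds within $O(n^2/\delta^3)$ iterations a point $q\in\Delta_{n,\epsilon}$ with*
$$\|\Sigma_q\|\le(1+\delta)\,\mathrm{OPT}.$$
*Hence (1) has a randomized approximation scheme with running time $(1-\epsilon)^{-O(1/\delta)}$ times a polynomial in the input length and $1/\delta$.*

Each iteration computes one top eigenvector, and the algorithm does not need to know $\sigma$ or $\mathrm{OPT}$. For fixed $\delta$, the scheme runs in polynomial time even when the good points are a vanishing fraction of the data. The bound (2) is tight for stationary points, so the improvement comes from the ability to escape them.

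The exponential dependence on $1/\delta$ is necessary (formal versions: Theorem 4.1 and Corollary 4.1).

**Theorem 1.2 (Informal).** *For each fixed rational $\epsilon\in(0,1)$, problem (1) is strongly NP-hard. Under the randomized exponential time hypothesis, no algorithm achieves ratio $1+\delta$ in time $(1-\epsilon)^{-c/\delta}$ times a polynomial, where $c>0$ does not depend on $\epsilon$.*

To our knowledge, neither an approximation scheme nor a hardness result was known for (1).

### 1.1 Constructing noisy quasi-gradients

Let $w$ be the current weights and $v$ a top eigenvector of $\Sigma_w$. Let $h_i$ be a small multiple of $v^\top(X_i-\mu_w)$. The generalized quasi-gradient of Zhu et al. (2020) is proportional to $h^2$. We use the update

$$
w_i\ \longmapsto\ w_i\Big(1+\xi h_i-\frac b2h_i^2\Big),\tag{3}
$$

followed by projection onto $\Delta_{n,\epsilon}$. Here $b>0$ is a parameter and $\xi$ is a uniform random sign shared by all points.

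Without the term $\xi h_i$, progress toward a target $p$ is governed by
$$\mathbb E_w h^2-\mathbb E_p h^2=\operatorname{Var}_w h-\operatorname{Var}_p h-(\mathbb E_p h)^2 .$$
The last term comes from using the wrong center. Earlier analyses bound it through the overlap of $p$ and $w$, and this produces the threshold $1/3$. We cancel it instead. Measure progress by $\exp(-L\cdot\mathrm{KL}(p\|w))$ for some $L>1$. Averaging over $\xi$ contributes a factor $\cosh(L\,\mathbb E_ph)$, which is large precisely when the center is wrong. No overlap is needed.

The noiseless update is the multiplicative weights method of Zhu et al. (2020) and Hopkins et al. (2020). The factor $1+\xi h_i$ alone is a discrete step of stochastic localization (Eldan, 2013). Branching, with a superlinear potential that controls the number of branches, underlies the multifilters for list-decodable estimation (Diakonikolas et al., 2018, 2020). If the operator norm in (1) is replaced by the trace, a running time like ours follows by averaging $O(1/\delta)$ sampled points to guess the center (Inaba et al., 1994). For the operator norm, that argument needs order $d/\delta$ points.

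### 1.2 Further results

Theorem 3.1 applies to any maximum of variances. This covers Schatten and Ky Fan norms of $\Sigma_q$, as well as the semidefinite relaxation of its largest sparse eigenvalue.

Robust regression also calls for a reweighting that is certifiably hypercontractive. For this objective, stationary points can be arbitrarily bad. If the good points have coefficient $K$, the filter achieves $2K/(1-2K\epsilon)$ when $K\epsilon<1/2$ (Zhu et al., 2020, Theorems D.1 and 4.3). Theorem 3.2 achieves $(1+\delta)K$ for every $\epsilon<1$.

### 1.3 Notation and the corruption model

We assume that $k=(1-\epsilon)n$ is an integer, and write $\Delta=\Delta_{n,\epsilon}$ and $\ell=\log\frac1{1-\epsilon}$. If $u$ is uniform on $[n]$, then $\mathrm{KL}(p\|u)\le\ell$ for all $p\in\Delta$. Products of, and inequalities between, weight vectors are coordinatewise. For $f:[n]\to\mathbb R^m$, put
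$$\operatorname{Var}_qf=\mathbb E_q\|f\|^2-\|\mathbb E_qf\|^2=\min_y\mathbb E_q\|f-y\|^2 .$$

For a nonnegative vector $\tilde w$ with at least $k$ nonzero entries, let $\operatorname{Proj}(\tilde w)_i=\min(1/k,\,c\tilde w_i)$, where $c$ is the least constant for which these entries sum to one. This is the KL projection onto $\Delta$.

Our guarantees for (1) make no assumption on the data. When $\epsilon\ge1/2$ they concern optimization only, since the mean of the good points is then not identifiable.

## 2 Mean estimation: the landscape under noise

This section shows that one step of (3) makes expected progress toward every feasible distribution whose variance in the chosen direction is appreciably smaller. Fix $\gamma\in(0,1/9]$ and $\lambda\ge1+7\gamma$, and set

$$
r=\frac\gamma\lambda,\qquad b=\lambda-1-5\gamma,\qquad L=(1+\gamma)\lambda,\qquad \Phi_p(w)=e^{-L\,\mathrm{KL}(p\|w)}\in[0,1].\tag{4}
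$$

### 2.1 Noise cancels the centering error

**Theorem 2.1 (Progress of one step).** *Let $w\in\Delta$ have positive entries. Let $h:[n]\to[-r,r]$ satisfy $\mathbb E_wh=0$, and put*
$$w'=\operatorname{Proj}\big(w\cdot(1+\xi h-\tfrac b2h^2)\big)$$
*for a uniform sign $\xi$. Then, for every $p\in\Delta$,*
$$
\mathbb E_\xi\,\Phi_p(w')\ \ge\ \Phi_p(w)\exp\Big(\frac L2\big(b\operatorname{Var}_wh-\lambda\operatorname{Var}_ph\big)\Big).
$$

The proof uses two lemmas, both proved in Appendix A. The first is the usual Pythagorean inequality for KL projections (Herbster and Warmuth, 2001).

**Lemma 2.1.** *Let $p,w\in\Delta$ with $w$ positive. Let $a:[n]\to(0,\infty)$ and $w'=\operatorname{Proj}(wa)$. Then*
$$\mathrm{KL}(p\|w)-\mathrm{KL}(p\|w')\ge\mathbb E_p\log a-\log\mathbb E_wa .$$

**Lemma 2.2.** *For $|x|\le r$,*
$$1+x-\tfrac b2x^2\ \ge\ e^{x-\lambda x^2/2}\ \ge\ 1-2r,\qquad\qquad \cosh(Lx)\ge e^{L\lambda x^2/2}.$$

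*Proof of Theorem 2.1.* Put $a=1+\xi h-\frac b2h^2$ and $x=\mathbb E_ph\in[-r,r]$. By Lemma 2.2, $a$ is positive and
$$\mathbb E_p\log a\ \ge\ \xi x-\tfrac\lambda2\big(x^2+\operatorname{Var}_ph\big).$$
Since $\mathbb E_wh=0$,
$$\log \mathbb E_wa=\log\big(1-\tfrac b2\operatorname{Var}_wh\big)\le-\tfrac b2\operatorname{Var}_wh .$$
Lemma 2.1 now gives
$$
\frac{\Phi_p(w')}{\Phi_p(w)}\ \ge\ e^{L\xi x-L\lambda x^2/2}\,\exp\Big(\frac L2\big(b\operatorname{Var}_wh-\lambda\operatorname{Var}_ph\big)\Big).
$$
The first factor has expectation $\cosh(Lx)e^{-L\lambda x^2/2}$, which is at least one by Lemma 2.2. ∎

### 2.2 Expected progress gives a positive chance of success

A bounded potential cannot keep growing in expectation. The next lemma turns this into a bound on the probability of success.

**Lemma 2.3.** *Let $(\Phi_t)$ be a $[0,1]$-valued process adapted to a filtration $(\mathcal G_t)$, with $\Phi_0\ge\phi>0$. Let $\theta$ be a stopping time and $\chi>0$. Suppose that*
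$$\mathbb E[\Phi_{t+1}\mid\mathcal G_t]\ge e^{\chi}\Phi_t\quad\text{whenever } t<\theta \text{ and }\Phi_t\ge\phi/4 .$$
*Then $\mathbb P(\theta\le T)\ge\phi/2$ for every integer $T\ge\chi^{-1}\log(4/\phi)$.*

*Proof.* Let $\theta'$ be the minimum of $\theta$, $T$, and the first time that $\Phi_t<\phi/4$. Stopped at $\theta'$, the process $e^{-\chi t}\Phi_t$ is a submartingale. Its final value is at most one. On the event $\{\theta>T\}$, either $\theta'=T$ or $\Phi_{\theta'}<\phi/4$, so its final value is at most $\phi/4$. Therefore $\phi\le\mathbb P(\theta\le T)+\phi/4$. ∎

## 3 Designing noisy gradient descent algorithms

Theorem 2.1 requires $|h|\le r$, so distant outliers could force very short steps. We avoid this by computing the direction from the points of non-negligible weight and clipping the other points. The following lemma, proved in Appendix B, shows that those points carry a feasible distribution close to $w$.

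**Lemma 3.1 (Trimming).** *Let $0<\tau\le r/(2nk)$, $w\in\Delta$ and $A=\{i:w_i\ge\tau\}$. Then $|A|\ge k$, and $q=\operatorname{Proj}(w\mathbf 1_A)$ satisfies $w_i\le q_i\le(1+r)w_i$ for $i\in A$. In particular, $w\ge(1-r)q$.*

### 3.1 Designing the general algorithm

**Definition 3.1 (Variance objective).** A *variance objective* is a function $F(q)=\max_{f\in\mathcal F}\operatorname{Var}_qf$, where $\mathcal F$ is a compact family of maps $[n]\to\mathbb R^m$. For $C\ge1$, a *$C$-oracle* takes $q$ and returns $f\in\mathcal F$ with $\operatorname{Var}_qf\ge F(q)/C$.

For (1), take $m=1$ and $f(i)=v^\top X_i$ with $\|v\|=1$. A top eigenvector then gives a $1$-oracle. More generally, $\max_{M\in\mathcal M}\operatorname{tr}(M\Sigma_q)$ is a variance objective for any compact set $\mathcal M$ of positive semidefinite matrices, with $f(i)=M^{1/2}X_i$.

> **Algorithm 1 (Noisy quasi-gradient descent).**
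>
> Input: $\delta>0$, $\gamma\in(0,1/9]$, a horizon $T$, and a positive $w^0\in\Delta$.
>
> Set $\lambda=(1+7\gamma)(1+1/\delta)$, define $r,b,L$ by (4), and set $\tau=r/(2nk)$. For $t=0,\dots,T$:
>
> 1. Let $A=\{i:w_i^t\ge\tau\}$ and record $q^t=\operatorname{Proj}(w^t\mathbf 1_A)$.
> 2. Obtain $f=(f_1,\dots,f_m)$ from the oracle at $q^t$. If $\operatorname{Var}_{q^t}f=0$, stop.
> 3. Let $I_j$ be the smallest interval containing $f_j(A)$, and let $R_j$ be its length. Draw $j\in[m]$ with probability proportional to $R_j^2$.
> 4. Let $Y(i)$ be the point of $I_j$ nearest to $f_j(i)$. Set $h=r\,(Y-\mathbb E_{w^t}Y)/R_j$.
> 5. Draw a uniform sign $\xi$ and set $w^{t+1}=\operatorname{Proj}\big(w^t\cdot(1+\xi h-\frac b2h^2)\big)$.

**Theorem 3.1 (Noisy descent finds an approximate global minimum).** *Let $\epsilon\in(0,1)$, and run Algorithm 1 with a $C$-oracle for a variance objective $F$. Let $p\in\Delta$, $D\ge\mathrm{KL}(p\|w^0)$ and $\zeta=\gamma r^3/(16nk)$. If $T\ge(D+2)/\zeta$, then*
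$$
\mathbb P\Big(\min_{t\le T}F(q^t)\le C(1+\delta)F(p)\Big)\ \ge\ \tfrac12e^{-LD}.
$$
*In particular, if $w^0$ is uniform and $T\ge32n^2\lambda^3/\gamma^4$, this probability is at least*
$$\tfrac12(1-\epsilon)^{(1+9\gamma)(1+1/\delta)}.$$
*Both conclusions remain true if each $w^{t+1}$ is replaced by an element of $\Delta$ that is at least $e^{-\zeta}w^{t+1}$.*

Taking $\gamma=1/9$, $C=1$ and $p$ a global minimizer gives the first assertion of Theorem 1.1.

*Proof.* Let $\theta$ be the first time that $F(q^t)\le C(1+\delta)F(p)$. Fix $t<\theta$ and drop the superscripts. The oracle's answer satisfies
$$\operatorname{Var}_qf>(1+\delta)F(p)\ge(1+\delta)\operatorname{Var}_pf ,$$
so the algorithm does not stop in Step 2. Put
$$s=\frac{r^2\operatorname{Var}_qf}{\sum_jR_j^2}.$$
Both endpoints of $I_j$ are attained at points of $q$-weight at least $\tau$. Hence $\operatorname{Var}_qf_j\ge\tau R_j^2/2$, and
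$$s\ge\frac{r^2\tau}2=\frac{r^3}{4nk}.$$

By construction, $|h|\le r$ and $\mathbb E_wh=0$. Since $w\ge(1-r)q$ and $Y=f_j$ on the support of $q$, we have $\operatorname{Var}_wY\ge(1-r)\operatorname{Var}_qf_j$. Since clipping is $1$-Lipschitz, $\operatorname{Var}_pY\le\operatorname{Var}_pf_j$. Coordinates with $R_j=0$ contribute nothing to $\operatorname{Var}_qf$, so averaging over $j$ gives
$$\mathbb E_j\operatorname{Var}_wh\ge(1-r)s,\qquad \mathbb E_j\operatorname{Var}_ph\le\frac s{1+\delta}.$$
Using $br\le\gamma$ and $\lambda\delta/(1+\delta)=1+7\gamma$, we obtain
$$
\mathbb E_j\big[b\operatorname{Var}_wh-\lambda\operatorname{Var}_ph\big]\ \ge\ s\Big(\lambda-1-6\gamma-\frac\lambda{1+\delta}\Big)=\gamma s\ \ge\ 4\zeta .
$$

By Theorem 2.1 and Jensen's inequality over $j$, the exact step multiplies $\Phi_p$ by at least $e^{2L\zeta}$ in conditional expectation. The permitted replacement loses a factor of at most $e^{L\zeta}$. Now apply Lemma 2.3 with $\chi=L\zeta$ and $\phi=e^{-LD}$. The horizon is long enough because $\log(4/\phi)\le L(D+2)$.

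For uniform $w^0$, take $D=\ell$. Since $k\ell=k\log(n/k)\le n-k$, we have $k(\ell+2)\le2n$, and so $(D+2)/\zeta\le32n^2\lambda^3/\gamma^4$. Finally, $(1+\gamma)(1+7\gamma)\le1+9\gamma$. ∎

### 3.2 Application to mean estimation with bounded covariance

The slack in Theorem 3.1 lets us work with numbers of polynomial length. The upper bound therefore holds in the same model of computation as the lower bound of Section 4.

**Corollary 3.1 (Approximation scheme).** *There is a randomized algorithm that takes rational data, $\epsilon\in(0,1)$ and $\delta\in(0,1]$, and with probability at least $0.9$ returns $q\in\Delta$ with $\|\Sigma_q\|\le(1+\delta)\mathrm{OPT}$. Its number of bit operations is $(1-\epsilon)^{-6/\delta}$ times a polynomial in the input length and $1/\delta$.*

The proof is in Appendix B.

**Consequence for estimation.** For $\epsilon<1/2$, any $p,q\in\Delta$ satisfy
$$\|\mu_p-\mu_q\|\le\big(\|\Sigma_p\|^{1/2}+\|\Sigma_q\|^{1/2}\big)\sqrt{\frac{\epsilon}{1-2\epsilon}}$$
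(Zhu et al., 2020, Lemmas 2.2 and 2.3). If $\|\Sigma_{p_S}\|\le\sigma^2$, the output of Corollary 3.1 therefore has error at most $(2+\delta/2)\,\sigma\sqrt{\epsilon/(1-2\epsilon)}$. This order is optimal, and Chen et al. (2024) first attained it in polynomial time using sum-of-squares. Here it follows from a constant number of gradient runs when $\delta$ is fixed. We do not claim a new statistical rate.

### 3.3 Application to certifiable hypercontractivity

A degree-4 pseudoexpectation on the sphere is a linear functional $E_v$ on polynomials in $v$ of degree at most four. It satisfies $E_v1=1$, is nonnegative on squares, and vanishes on multiples of $\|v\|^2-1$. We write $H(q)\le K$ if
$$E_v\big[\mathbb E_q(v^\top X)^4\big]\le K\,E_v\big[(\mathbb E_q(v^\top X)^2)^2\big]\quad\text{for every such }E_v .$$
The matrix $Q=E_v[(v\otimes v)(v\otimes v)^\top]$ is positive semidefinite. With $f(i)=Q^{1/2}(X_i\otimes X_i)\in\mathbb R^{d^2}$, the condition becomes
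$$\mathbb E_q\|f\|^2\le K\|\mathbb E_qf\|^2.\tag{5}$$
As in Zhu et al. (2020), we use a separation oracle that either confirms $H(q)\le K'$ or returns a violating $f$. Each call is a semidefinite program.

**Theorem 3.2 (Noisy descent for hypercontractivity).** *Let $\epsilon\in(0,1)$, $\delta\in(0,1]$ and $K\ge1$ be given. Suppose that $H(p_S)\le K$ for some set $S$ of size $k$. There is a randomized algorithm that, with probability at least $0.9$, finds $q\in\Delta$ with $H(q)\le(1+\delta)K$. It uses*
$$(1-\epsilon)^{-O(K/\delta)}\operatorname{poly}(n,d,K,1/\delta)$$
*oracle calls and real arithmetic operations.*

Inequality (5) is equivalent to $\operatorname{Var}_qf\le(1-1/K)\mathbb E_q\|f\|^2$, whose right side is linear in $q$. The algorithm mixes noisy steps for the left side with ordinary gradient steps for the right side. We give it, with its proof, in Appendix B.

## 4 A matching lower bound

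We now encode satisfiability in (1), with a relative gap of order $\ell/N$ for a formula on $N$ variables.

**Theorem 4.1 (Gap reduction).** *Fix a rational $\epsilon\in(0,1)$. Given a 3-CNF formula on $N$ variables, one can compute in polynomial time a data set with polynomially bounded integer coordinates, a threshold $V>0$, and $\delta\in(0,1)$ with*
$$1/\delta\le 800N/\ell+O_\epsilon(1),$$
*such that $\mathrm{OPT}\le V$ if the formula is satisfiable and $\mathrm{OPT}>(1+\delta)V$ otherwise.*

We use the randomized form of the exponential time hypothesis (ETH; Impagliazzo and Paturi, 2001). It states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT in time $e^{c_0N}\operatorname{poly}(N)$.

**Corollary 4.1.** *Fix a rational $\epsilon\in(0,1)$. Problem (1) is strongly NP-hard. Under randomized ETH:*

1. *No randomized algorithm achieves ratio $1+\delta$, for all $\delta$, in time $(1-\epsilon)^{-c_0/(800\delta)}$ times a polynomial in the input length and $1/\delta$.*
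2. *No randomized polynomial-time algorithm achieves ratio $1+o(1/\log n)$.*

The second item is also sharp: for fixed $\epsilon$ and any constant $c>0$, Corollary 3.1 achieves ratio $1+c/\log n$ in polynomial time.

*Proof.* Strong NP-hardness is immediate from Theorem 4.1. A $(1+\delta)$-approximation decides the formula, and $(1-\epsilon)^{-c_0/(800\delta)}=O_\epsilon(e^{c_0N})$. This proves item 1.

For item 2, suppose the running time has degree $a$. Repeat every point $\lceil e^{c_0N/a}\rceil$ times, which leaves $\mathrm{OPT}$ unchanged. The ratio becomes $1+o(1/N)$, which is below $1+\delta$ for large $N$. The total time is $e^{c_0N}\operatorname{poly}(N)$. ∎

### 4.1 Reweighting to prescribed moments

A $\pm1$-valued coordinate has variance $1-\mu^2$, where $\mu$ is its mean. A variance bound below one thus forces $\mu$ away from zero, and the sign of $\mu$ can encode a Boolean variable. We need a small data set on which every sign pattern can be realized without creating off-diagonal covariance.

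Let $\Omega_m\subseteq\{\pm1\}^m$ be a multiset of size at most $(2m)^8$ on which any set of at most eight coordinates is uniformly distributed. The standard construction evaluates all polynomials of degree at most seven at $m$ distinct points of a field of size $2^s\in[m,2m]$, and keeps one bit of each value.

**Lemma 4.1.** *Suppose $\sum_i\alpha_i^2+\sum_{i<j}\alpha_{ij}^2\le1/81$. Then some distribution on $\Omega_m$, of density at most $2$ relative to uniform, satisfies $\mathbb Ex_i=\alpha_i$ for all $i$ and $\mathbb Ex_ix_j=\alpha_{ij}$ for all $i<j$.*

The proof is in Appendix C.

### 4.2 Proof of Theorem 4.1

**Construction.** Set
$$
(t_0,B)=\begin{cases}\big(\epsilon/(1-\epsilon),\ 1\big),&\epsilon\le1/2,\\[2pt] \big(1,\ \lfloor\log_2\frac1{1-\epsilon}\rfloor\big),&\epsilon>1/2.\end{cases}
$$
In both cases $t_0B\ge\ell/2$. Add unused variables so that the variables form $B$ blocks of size $m=\lceil N/B\rceil$. Put
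$$\rho=\frac1{10\sqrt m},\qquad g=t_0\rho^2\le0.01,\qquad J=\frac{2^{B+2}}{\rho^2}\in\mathbb N .$$

Let the formula have $M$ clauses, each with exactly three literals, repetitions allowed. For clause $a$, let $\Lambda_a(x)$ be the linear form that sums its literals, reading a variable as $x_i$ and its negation as $-x_i$. An assignment $y\in\{\pm1\}^{Bm}$ satisfies the clause exactly when $\Lambda_a(y)\ge-1$.

For each $(x,\xi)\in\Omega_m^B\times\Omega_{MJ}$, form the point $(x,z)\in\mathbb R^{Bm+MJ}$ with
$$z_{a,j}=\xi_{a,j}\sqrt{1-g-\frac{\Lambda_a(x)+\rho}{4}},\qquad a\in[M],\ j\in[J].$$
The radicand lies in $(0,2)$. Let $P$ be the uniform distribution on these points.

If $\epsilon>1/2$, let the empirical distribution of the data be $P$. If $\epsilon\le1/2$, let it have mass $1-2\epsilon$ at the origin and mass $2\epsilon$ distributed as $P$. Repeating points $O_\epsilon(1)$ times realizes these proportions and makes $\epsilon n$ an integer. For fixed $\epsilon$, the data set has polynomial size.

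Every feasible $q$ has mass $1-t$ at the origin and mass $t$ distributed as some $\nu$ on the other points. For $\epsilon\le1/2$, feasibility means $t\ge t_0$ and $t\nu\le2t_0P$. For $\epsilon>1/2$, it means $t=1$ and $\nu\le P/(1-\epsilon)$. In either case:

- every feasible $q$ has $t\in[t_0,1]$ and $\nu\le2^{B+1}P$;
- the choice $t=t_0$ is feasible with every distribution $\nu\le2^BP$.

The covariance is
$$\Sigma_q=t\,\mathbb E_\nu XX^\top-t^2\mu_\nu\mu_\nu^\top.\tag{6}$$

**Satisfiable formulas.** Let $y$ be a satisfying assignment. In each block, apply Lemma 4.1 with $\alpha_i=\rho y_i$ and $\alpha_{ij}=t_0\rho^2y_iy_j$. This is allowed because
$$m\rho^2+\tfrac12m^2\rho^4=0.01005<1/81 .$$
Let $\nu$ draw the blocks independently from these distributions, and draw $\xi$ independently and uniformly. Then $\nu\le2^BP$. Take $t=t_0$.

We have $\mathbb E_\nu x_ix_j=t_0\rho^2y_iy_j$ for all $i\ne j$. This includes pairs in different blocks, because $t_0=1$ whenever $B>1$. The $z$-coordinates have mean zero, and are uncorrelated with each other and with $x$. By (6), $\Sigma_q$ is diagonal, with entries
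$$\operatorname{Var}_qx_i=t_0(1-g),\qquad \operatorname{Var}_qz_{a,j}=t_0\Big(1-g-\frac{\rho(\Lambda_a(y)+1)}4\Big)\le t_0(1-g).$$
Thus $\mathrm{OPT}\le t_0(1-g)$.

**Unsatisfiable formulas.** Suppose that some feasible $q$ has $\|\Sigma_q\|\le t_0(1-g/2)$, and put $\mu=\mathbb E_\nu x$. The function $t-t^2\rho^2/2$ is increasing on $[0,1]$, so
$$t-t^2\mu_i^2=\operatorname{Var}_qx_i\le t_0-\frac{t_0^2\rho^2}2\le t-\frac{t^2\rho^2}2 .$$
Hence $|\mu_i|\ge\rho/\sqrt2$ for every $i$. The assignment $\operatorname{sign}(\mu)$ violates some clause $a$. For this clause, $\Lambda_a(\mu)\le-3\rho/\sqrt2\le-2\rho$, and therefore
$$\mathbb E_\nu z_{a,j}^2\ge1-g+\rho/4\quad\text{for all } j\in[J].$$

The functions $z_{a,1},\dots,z_{a,J}$ are orthogonal in $L^2(P)$ and have squared norms at most $2$. The density of $\nu$ has squared norm at most $2^{B+1}$. Bessel's inequality gives
$$\sum_j(\mathbb E_\nu z_{a,j})^2\le2^{B+2}=J\rho^2 .$$
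So $(\mathbb E_\nu z_{a,j})^2\le\rho^2$ for some $j$. Since $g\le\rho^2$ and $\rho\le1/10$, equation (6) yields
$$\operatorname{Var}_qz_{a,j}\ge t\big(1+\rho/4-2\rho^2\big)>t_0,$$
a contradiction. Thus $\mathrm{OPT}>t_0(1-g/2)$.

**Rounding.** Standard deviation is a seminorm, so moving each point by at most $\eta$ changes every $\|\Sigma_q\|^{1/2}$ by at most $\eta$. Round the coordinates to a grid of inverse-polynomial spacing, so that $\eta\le\sqrt{t_0}\,g/100$.

For $g\le0.01$, we have $\sqrt{1-g}\le1-0.5g$ and $\sqrt{1-g/2}\ge1-0.26g$. After rounding, $\sqrt{\mathrm{OPT}/t_0}$ is therefore at most $1-0.49g$ in the satisfiable case, and more than $1-0.27g$ otherwise. Take $V=t_0(1-0.49g)^2$ and $\delta=g/4$. The required gap holds because
$$\sqrt{1+\delta}\,(1-0.49g)\le(1+g/8)(1-0.49g)<1-0.27g .$$
Finally, $1/\delta=400m/t_0\le800N/\ell+400/t_0$. Rescaling the data, and $V$ with it, makes the coordinates integers. ∎

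## 5 Conclusion

The ratio $(1-\epsilon)^2/(1-3\epsilon)^2$ and the threshold $1/3$ describe the stationary points of (1), but they do not limit gradient methods with noise. Under randomized ETH, the cost of ratio $1+\delta$ is $(1-\epsilon)^{-\Theta(1/\delta)}$ up to polynomial factors, at every corruption level. We have not optimized the polynomial factors. The sharp constant in the exponent, and the existence of a deterministic approximation scheme, remain open.

## References

- H. Chen, D. N. Sridharan and D. Steurer (2024). Outlier-robust mean estimation near the breakdown point via sum-of-squares. arXiv:2411.14305.
- Y. Cheng, I. Diakonikolas and R. Ge (2019). High-dimensional robust mean estimation in nearly-linear time. *SODA*.
- Y. Cheng, I. Diakonikolas, R. Ge and M. Soltanolkotabi (2020). High-dimensional robust mean estimation via gradient descent. *ICML*.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.
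- I. Diakonikolas, D. Kane and D. Kongsgaard (2020). List-decodable mean estimation via iterative multi-filtering. arXiv:2006.10715.
- I. Diakonikolas, D. Kane and A. Stewart (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23.
- M. Herbster and M. Warmuth (2001). Tracking the best linear predictor. *Journal of Machine Learning Research* 1.
- S. Hopkins, J. Li and F. Zhang (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. arXiv:2007.15839.
- R. Impagliazzo and R. Paturi (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62.
- M. Inaba, N. Katoh and H. Imai (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*.
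- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- R. I. Oliveira, Z. F. Rico and P. Thompson (2026). The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966.
- J. Steinhardt, M. Charikar and G. Valiant (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
- L. Zhang and A. Singer (2026). Robust moment-based estimation via spectral gradient reweighting. arXiv:2605.27718.
- B. Zhu, J. Jiao and J. Steinhardt (2020). Robust estimation via generalized quasi-gradients. arXiv:2005.14073.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Write $\log\frac{w_i'}{w_ia_i}=\log c-s_i$, where $c$ is the constant in the projection. Then $s_i\ge0$, and $s_i>0$ only if $w_i'=1/k\ge p_i$. Hence $\mathbb E_ps\le\mathbb E_{w'}s$. With Jensen's inequality, this gives
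$$\mathbb E_p\log\frac{w'}{wa}\ \ge\ \mathbb E_{w'}\log\frac{w'}{wa}\ \ge\ -\log\mathbb E_wa .$$
The claim follows because $\mathrm{KL}(p\|w)-\mathrm{KL}(p\|w')=\mathbb E_p\log(w'/w)$. ∎

### A.2 Proof of Lemma 2.2

Let $\psi(x)=e^{x-\lambda x^2/2}$. For $|x|\le r$, we have $\psi(x)\ge1-r-\lambda r^2/2\ge1-2r$. Since $\lambda r=\gamma$ and $\lambda\ge(1+\gamma)^2$,
$$
-\psi''(x)=\psi(x)\big(\lambda-(1-\lambda x)^2\big)\ge(1-2r)\big(\lambda-(1+\gamma)^2\big)\ge\lambda-(1+\gamma)^2-2\gamma\ge b .
$$
As $\psi(0)=\psi'(0)=1$, Taylor's theorem gives $\psi(x)\le1+x-\frac b2x^2$.

Integrating $\tanh y\ge y-y^3/3$, valid for $y\ge0$, shows that $\log\cosh y\ge\frac{y^2}2\big(1-\frac{y^2}6\big)$. Since $|Lx|\le2\gamma$,
$$\log\cosh(Lx)\ge\frac{L\lambda x^2}2(1+\gamma)\Big(1-\frac{2\gamma^2}3\Big)\ge\frac{L\lambda x^2}2 .\qquad∎$$

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

We have $w(A^c)\le n\tau\le r/(2k)$. Thus $w(A)>1-1/k$, which forces $|A|\ge k$.

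The function $G(c)=\sum_{i\in A}\min(1/k,cw_i)$ is continuous and nondecreasing, and $G(c)<1$ for $c<1$. It therefore suffices to prove $G(1+r)\ge1$. Let $A'=\{i\in A:(1+r)w_i\ge1/k\}$. If $|A'|\ge k$, we are done. Otherwise $w(A')\le1-1/k$, so $w(A\setminus A')\ge1/(2k)$, and
$$G(1+r)\ge w(A)+r\,w(A\setminus A')\ge1 .\qquad∎$$

### B.2 Proof of Corollary 3.1

Run Algorithm 1 from uniform weights, with accuracy $\delta/2$, $\gamma=1/9$, $C=1+\delta/8$, and the horizon $T=O(n^2/\delta^3)$ of Theorem 3.1. A run succeeds with probability at least $\frac12(1-\epsilon)^{2+4/\delta}\ge\frac12(1-\epsilon)^{6/\delta}$. Among $\lceil5(1-\epsilon)^{-6/\delta}\rceil$ independent runs, one succeeds with probability at least $1-e^{-5/2}>0.9$.

Return the recorded $q^t$ with the smallest oracle value $\operatorname{Var}_{q^t}f$. This loses one more factor $C$, and $C^2(1+\delta/2)\le1+\delta$. It remains to bound the cost of a run.

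*The oracle.* The case $\Sigma_q=0$ is trivial. Otherwise, take the nonzero column of $\Sigma_q^s$ with the largest Rayleigh quotient. By the power mean inequality, this quotient is at least
$$\frac{\operatorname{tr}\Sigma_q^{2s+1}}{\operatorname{tr}\Sigma_q^{2s}}\ge\Big(\frac{\operatorname{tr}\Sigma_q^{2s}}d\Big)^{1/(2s)}\ge d^{-1/(2s)}\|\Sigma_q\| .$$
Thus $s=O(\log(2d)/\delta)$ gives a $C$-oracle. Step 4 is invariant under positive rescaling of the direction, so the column need not be normalized. Step 3 involves no sampling because $m=1$. Each projection amounts to sorting and solving a linear equation. All operations are therefore rational.

*The weights.* In Step 5, the vector being projected has total mass at most one, so the projection constant is at least one. By Lemma 2.2, the step multiplies each weight by at least $1-2r\ge7/9$.

After each step, round every weight up or down to a multiple of $2^{-W}/k$, keeping the sum equal to one. This preserves membership in $\Delta$, because $1/k$ lies on the grid. Choose $W=O(T+\log(n/\zeta))$ so that $2^{-W}\le(1-e^{-\zeta})2^{-T-1}/n$. By induction, $w_i^t\ge2^{-t}/n$, and each rounding multiplies a weight by at least $e^{-\zeta}$. Theorem 3.1 permits this, and all numbers have polynomial length. ∎

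### B.3 Proof of Theorem 3.2

Put $p=p_S$, $K'=(1+\delta)K$, $m=d^2$, $\gamma=1/9$ and $\lambda=2K(1+1/\delta)$. Define $r,b,L$ by (4), so that $4K\le L\le5K/\delta$. Set
$$\tau=\frac r{2nk}e^{-4K\ell},\qquad\beta=\frac{\lambda(1-1/K)}{1-r},\qquad\phi=e^{-L\ell}.$$

**The algorithm.** Start from uniform weights, for which $\Phi_p\ge\phi$. Given $w$, form $A$ and $q$ as in Lemma 3.1. If $H(q)\le K'$, return $q$. Otherwise the oracle gives $f$ with $\mathbb E_q\|f\|^2>K'\|\mathbb E_qf\|^2$. Define
$$R=\max_{i\in A}\|f(i)\|>0,\qquad U=2R\sqrt{kK},\qquad \bar f=f\cdot\mathbf 1\{\|f\|\le U\},\qquad s=\frac{r^2}{8U^2m}.$$
Take one of the following steps, each with probability $1/2$:

- **(a)** the step of Theorem 2.1 with $h=\frac r{2U}(\bar f_j-\mathbb E_w\bar f_j)$, for a uniform $j\in[m]$;
- **(b)** the step $w'=\operatorname{Proj}(w(1+g))$ with $g=s\beta\|\bar f\|^2$.

Here $|h|\le r$ and $0\le g\le r^2\beta/8\le r$.

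**Truncation spares the good points.** We claim that $\bar f=f$ on $S$ whenever $\Phi_p(w)\ge\phi/4$. Suppose that $\|f(i)\|>U$ for some $i\in S$. Then $Z=(\mathbb E_p\|f\|^2)^{1/2}>2R\sqrt K$. By (5) and Cauchy–Schwarz,
$$\frac Z{\sqrt K}\le\|\mathbb E_pf\|\le R+Z\sqrt{p(A^c)},$$
so $p(A^c)\ge1/(4K)$.

All terms of the sum $\mathrm{KL}(p\|w)=\sum_i\big(p_i\log\frac{p_i}{w_i}-p_i+w_i\big)$ are nonnegative. On $S\setminus A$, we have $p_i=1/k$ and $w_i<\tau$. Since $1/(ek\tau)>4e^{4K\ell}$,
$$\mathrm{KL}(p\|w)\ge p(A^c)\log\frac1{ek\tau}>\ell+\frac{\log4}{4K}\ge\ell+\frac{\log4}L .$$
This means $\Phi_p(w)<\phi/4$, which proves the claim.

**Progress.** Assume $\Phi_p(w)\ge\phi/4$. By the claim and (5),
$$\operatorname{Var}_p\bar f\le(1-1/K)\,\mathbb E_p\|\bar f\|^2 .$$
By Theorem 2.1 and Jensen's inequality, step (a) multiplies the expected potential by at least
$$\exp\Big(Ls\big(b\operatorname{Var}_w\bar f-\lambda\operatorname{Var}_p\bar f\big)\Big).$$
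By Lemma 2.1 and $\log(1+g)\ge(1-r)g$, step (b) multiplies it by at least
$$\exp\Big(L\big((1-r)\mathbb E_pg-\mathbb E_wg\big)\Big)\ge\exp\Big(Ls\big(\lambda\operatorname{Var}_p\bar f-\beta\,\mathbb E_w\|\bar f\|^2\big)\Big).$$
The average of these two factors is at least their geometric mean. Hence
$$\mathbb E\,\Phi_p(w')\ge\Phi_p(w)\exp\Big(\frac{Ls}2\big(b\operatorname{Var}_w\bar f-\beta\,\mathbb E_w\|\bar f\|^2\big)\Big).\tag{7}$$

By Lemma 3.1, $w=(1-r)q+rq'$ for some distribution $q'$. Since $\bar f=f$ on $A$, the oracle's inequality and Cauchy–Schwarz give
$$\|\mathbb E_w\bar f\|\le(1-r)\sqrt{\frac{\mathbb E_q\|\bar f\|^2}{K'}}+r\sqrt{\mathbb E_{q'}\|\bar f\|^2}\le\sqrt{\Big(\frac1{K'}+r\Big)\mathbb E_w\|\bar f\|^2}.$$
Thus $\operatorname{Var}_w\bar f\ge(1-1/K'-r)\mathbb E_w\|\bar f\|^2$. Using $br\le\gamma$ and $\beta\le\lambda(1-1/K)+2\gamma$, we get
$$b\Big(1-\frac1{K'}-r\Big)-\beta\ \ge\ \lambda\Big(\frac1K-\frac1{K'}\Big)-1-8\gamma=\frac19 .$$
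Also $\mathbb E_w\|\bar f\|^2\ge\tau R^2$. The exponent in (7) is therefore at least
$$\chi=\frac{Ls\tau R^2}{18}=\frac{Lr^2\tau}{576\,kKm}.$$

By Lemma 2.3, a run of $\lceil576\,kKm(\ell+2)/(r^2\tau)\rceil$ steps succeeds with probability at least $\phi/2\ge\frac12(1-\epsilon)^{5K/\delta}$. The length of a run is $(1-\epsilon)^{-4K}\operatorname{poly}(n,d,K,1/\delta)$. Performing $\lceil5/\phi\rceil$ independent runs completes the proof. ∎

## C Proof of Lemma 4.1

All expectations here are under the uniform distribution on $\Omega_m$. For $|I|\le2$, write $x_I=\prod_{i\in I}x_i$, and let $Q_a=\sum_{|I|\le2}a_Ix_I$. The second and fourth moments of $Q_a$ are the same as on the full cube.

Bonami's lemma states that a polynomial $Q$ of degree at most $j$ in independent uniform signs satisfies $\mathbb EQ^4\le9^j(\mathbb EQ^2)^2$ (O'Donnell, 2014, Section 9.1). Thus $\mathbb EQ_a^2=\|a\|^2$ and $\mathbb EQ_a^4\le81\|a\|^4$. Hölder's inequality $\mathbb EQ_a^2\le(\mathbb E|Q_a|)^{2/3}(\mathbb EQ_a^4)^{1/3}$ then gives $\mathbb E|Q_a|\ge\|a\|/9$.

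The set
$$\big\{(\mathbb E[\varphi\, x_I])_{|I|\le2}\ :\ \varphi:\Omega_m\to[-1,1]\big\}$$
is compact and convex, and its support function at $a$ is $\mathbb E|Q_a|$. It therefore contains the Euclidean ball of radius $1/9$ about the origin. Choose $\varphi$ with $\mathbb E\varphi=0$, $\mathbb E\varphi x_i=\alpha_i$ and $\mathbb E\varphi x_ix_j=\alpha_{ij}$. Then $1+\varphi$ is the required density. ∎
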